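# Last-Iterate Self-Play for Zero-Sum Markov Games: From Completeness to Equilibrium Realizability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study self-play with log-linear policies in discounted two-player zero-sum Markov games, given a generative model. Known guarantees with function approximation ask the function class to represent best responses, Bellman backups, or the values of intermediate policies. We show that it suffices to represent the quantal response equilibria, a single curve of policies indexed by temperature. A single-loop method that takes one Newton step per temperature then returns an $\epsilon$-Nash equilibrium as its last iterate. It uses $\tilde O(\epsilon^{-5})$ samples, with no dependence on the number of states and polylogarithmic dependence on the number of actions. A finer tracking analysis gives $\tilde O(\epsilon^{-4})$ samples, with polynomial dependence on the number of actions. We prove that the exponent $4$ is optimal. In contrast, $\tilde O(\epsilon^{-2})$ samples suffice when the equilibrium action values are representable.

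## 1 Introduction

Many problems in reinforcement learning are saddle-point problems. In a constrained Markov decision process (MDP), the policy competes with a Lagrange multiplier. In a zero-sum Markov game (Shapley, 1953), it competes with a second policy. Classical guarantees for both concern an average of the iterates, which is awkward to deploy when policies are parameterized. Large self-play systems therefore regularize the game and keep the final policy (Perolat et al., 2022).

Our starting point is the tracking analysis of Lu et al. (2026) for constrained MDPs. Soft policy iteration converges quadratically near its target (Cen et al., 2022), and they use this to follow a moving target with one policy update per iteration. With function approximation, they assume that the soft action values of every iterate are nearly linear.

The assumptions used for Markov games are of the same kind (Table 1), and they have two drawbacks. (i) They require the class to represent objects that nobody intends to deploy, such as best responses to poor policies. (ii) Completeness conditions can be destroyed by enlarging the class. This raises a basic question: *can self-play learn an equilibrium when the policy class contains only the equilibria?* Without regularization the answer is no, even for one player (Du et al., 2020; Weisz et al., 2021). We show that with regularization the answer is yes, and we determine the cost.

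| Work | Problem | What must be representable |
|---|---|---|
| Lu et al. (2026) | Constrained MDP | Soft values of all iterates |
| Foster et al. (2025) | Episodic MDP | Optimal soft values |
| van der Laan and Kallus (2026) | Offline MDP | Optimal soft values along an annealing path |
| Xie et al. (2020) | Game | Rewards and transitions |
| Jin et al. (2022); Huang et al. (2022) | Game | Best-response values and Bellman backups |
| Cui et al. (2023); Wang et al. (2023) | Game | Each player's backups against varying opponents |
| **Theorems 1 and 2** | Game | Regularized equilibrium policies only |

*Table 1: Representation assumptions. The earlier results for games explore online, while ours use a generative model. Proposition 2 shows that weaker access does not suffice under our assumption.*

**Contribution 1.** In Section 3, we extend the quadratic tracking bound to games. If the equilibrium action values are linear, this gives $\tilde O(\epsilon^{-2})$ samples.

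**Contribution 2.** In Section 4, we assume only that the equilibrium policies are log-linear. We obtain a single-loop method whose sample complexity is polynomial in the dimension, the horizon, $1/\epsilon$ and the logarithm of the number of actions. Its guarantee holds against every opponent, including opponents outside the class.

**Contribution 3.** In Section 5, we track each action at an accuracy that depends on its probability. This lowers the sample complexity to $\tilde O(\epsilon^{-4})$.

**Contribution 4.** In Section 6, we prove a matching lower bound with two actions per player. We also show that resets to previously visited states cannot replace the generative model.

## 2 Problem Formulation & Background

The game has a finite state space $\mathcal S$ of arbitrary size, two action sets of size at most $A$, a transition kernel $P$, mean rewards $r(s,a,b)\in[0,1]$ and a discount factor $\gamma$. Let $H=1/(1-\gamma)$. A *sample* is a query at any $(s,a,b)$. It returns a next state and a reward in $[0,1]$ with mean $r(s,a,b)$.

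For a pair $\pi=(\mu,\nu)$ of stationary policies, let $U^\pi(s)$ be the discounted return. The policy $\mu$ maximizes it and $\nu$ minimizes it.

**Problem 1.** Given $\epsilon\in(0,1)$, find $\pi$ such that
$$\mathrm{gap}(\pi):=\max_s\Big[\max_{\mu'}U^{\mu',\nu}(s)-\min_{\nu'}U^{\mu,\nu'}(s)\Big]\le\epsilon .$$

**Regularization.** Let $\kappa(p)\in[0,\ln A]$ be the KL divergence of $p$ from the uniform distribution. For a matrix $Q$, define
$$J_Q(p,q)=p^\top Qq-\kappa(p)+\kappa(q).$$
Its unique saddle point is the quantal response equilibrium $\mathrm{QRE}(Q)$ (McKelvey and Palfrey, 1995), which is characterized by
$$p\propto\exp(Qq),\qquad q\propto\exp(-Q^\top p).\tag{1}$$
We write $\mathrm{val}(Q)$ for the saddle value. At inverse temperature $\beta\ge0$, let
$$K^\pi(s)=\mathbb E_s\sum_{j\ge0}\gamma^j\big[\kappa(\mu(s_j))-\kappa(\nu(s_j))\big],\qquad V^\pi_\beta=\beta U^\pi-K^\pi,\qquad Q^\pi_\beta=\beta r+\gamma PV^\pi_\beta .$$

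The map $V\mapsto\mathrm{val}(\beta r+\gamma PV)$ is a monotone $\gamma$-contraction (see Cen et al., 2021). Let $V_\beta$ be its fixed point, $Q_\beta=\beta r+\gamma PV_\beta$, and $\pi_\beta(s)=\mathrm{QRE}(Q_\beta(s))$. Then $\pi_\beta$ is a saddle point of $V^\pi_\beta(s)$ for every $s$. Moreover, $0\le Q_\beta\le\beta H$ and $\|Q_\beta-Q_{\beta'}\|_\infty\le H|\beta-\beta'|$. At $\beta=0$ the equilibrium is uniform.

**Policy class.** Given features $\varphi(s,a),\psi(s,b)\in\mathbb R^d$, a parameter $\theta$ defines the policies $\mu(a|s)\propto e^{\langle\varphi(s,a),\theta\rangle}$ and $\nu(b|s)\propto e^{\langle\psi(s,b),\theta\rangle}$.

A *comparison* is a triple $x=(s,a,a')$ with $a\ne a'$. Its *log-odds* are $\ln(\mu(a|s)/\mu(a'|s))$, and its feature is $\chi(x)=\varphi(s,a)-\varphi(s,a')$. Comparisons of the second player are defined in the same way. Let $\ell_\beta(x)$ be the log-odds of $\pi_\beta$, and set
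$$\Gamma=H(1+\ln A),\qquad B=4\Gamma/\epsilon,\qquad R=H(1+B+\ln A).$$

**Assumption 1 (Equilibrium realizability).** For each $\beta\in[0,B]$ there is $\theta^*_\beta$ with $\max_x|\langle\chi(x),\theta^*_\beta\rangle-\ell_\beta(x)|\le\epsilon_{\rm bias}$.

No value function is assumed to be linear. By (1), the assumption holds whenever each player's marginal action values are linear for all opponents and continuation values. The converse fails, as Section 6 shows.

**Notation.** We use the distances
$$\mathrm{TV}(\pi,\pi')=\max_s\big(\|\mu(s)-\mu'(s)\|_1+\|\nu(s)-\nu'(s)\|_1\big),$$
$$D(\pi,\pi')^2=\max_s\Big(\big\|\sqrt{\mu(s)}-\sqrt{\mu'(s)}\big\|_2^2+\big\|\sqrt{\nu(s)}-\sqrt{\nu'(s)}\big\|_2^2\Big).$$
They satisfy $\mathrm{TV}\le3D$. Since $|K^\pi|\le H\ln A$, the simulation lemma gives
$$\mathrm{gap}(\pi)\le \frac{2H\ln A}{B}+H^2\,\mathrm{TV}(\pi,\pi_B)\le\frac\epsilon2+H^2\,\mathrm{TV}(\pi,\pi_B).\tag{2}$$

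The *schedule of rate* $\alpha\in(0,1]$ is $1+\beta_t=(1+B)^{t/T}$, where $T=\lceil2\ln(1+B)/\alpha\rceil$. It satisfies $1+\beta_{t+1}\le(1+\alpha)(1+\beta_t)$.

Every finite set of vectors contains a *spanner*: a basis of its span in which every member has coefficients in $[-1,1]$. A basis of maximal volume has this property (Awerbuch and Kleinberg, 2008). Spanners play the role of coresets. Finding one requires no samples, and we treat it as an oracle call.

The symbol $\lesssim$ hides absolute constants. The letter $c$ denotes a sufficiently small absolute constant, on which the hidden constants do not depend. The notation $\tilde O$ hides logarithms of $d,H,R$ and the inverse failure probability $1/\delta$, and in Theorem 2 also of $A$.

## 3 Tracking the Equilibrium Path

### 3.1 Policy evaluation is second-order accurate

We first bound how far a stage game's equilibrium moves when (1) is perturbed. The bound does not depend on the size of the payoffs.

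**Lemma 1.** Let $p\propto\exp(Qq-u)$ and $q\propto\exp(-Q^\top p-v)$, where $u,v\le0$ and $\mathbb E_pu^2,\mathbb E_qv^2\le\eta^2$. Then
$$D\big((p,q),\mathrm{QRE}(Q)\big)\le2\eta,\qquad|J_Q(p,q)-\mathrm{val}(Q)|\le7\eta^2 .$$

Shifting $u$ or $v$ by a constant does not change the proportionality relations. Hence the lemma applies to $(p,q)=\mathrm{QRE}(\hat Q)$ with $\eta=2\|\hat Q-Q\|_\infty$. The next lemma carries it over to the Markov game.

**Lemma 2.** Let $0\le\beta\le\beta'\le B$ and $1+\beta'\le(1+\alpha)(1+\beta)$, with $\alpha\le1$.

(a) If $\pi(s)=\mathrm{QRE}(\hat Q(s))$ for all $s$ and $\|\hat Q-Q_\beta\|_\infty\le E$, then
$$D(\pi,\pi_{\beta'})\lesssim E+\alpha\Gamma,\qquad\|V^\pi_{\beta'}-V_{\beta'}\|_\infty\lesssim H(E+\alpha\Gamma)^2.$$

(b) $D(\pi_\beta,\pi_{\beta'})\lesssim\alpha\Gamma$ and $\|\ell_\beta-\ell_{\beta'}\|_\infty\lesssim R\alpha\Gamma$.

(c) If the log-odds of $\pi$ are within $1$ of $\ell_\beta$, then
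$$\|V^\pi_{\beta'}-V_{\beta'}\|_\infty\lesssim H\big(D(\pi,\pi_\beta)^2+R\,\mathrm{TV}(\pi,\pi_\beta)^2+\alpha^2\Gamma^2\big).$$

Each bound on $V^\pi_{\beta'}-V_{\beta'}$ also bounds $Q^\pi_{\beta'}-Q_{\beta'}$.

### 3.2 When equilibrium values are linear

Extrapolating from a spanner multiplies errors by $d$. A quadratic contraction absorbs this factor.

**Proposition 1.** Suppose that for every $\beta\le B$, the function $Q_\beta$ is uniformly within $c^2/(d^2H)$ of the span of $d$ known functions of $(s,a,b)$. Then Problem 1 can be solved with probability $1-\delta$ in $\tilde O(dH\Gamma)$ iterations, using $\mathrm{poly}(d,H,\ln A)\cdot\tilde O(\epsilon^{-2})$ samples.

**Comparison to prior work.** The method is an annealed form of the policy iteration of Pollatschek and Avi-Itzhak (1969), which can cycle without regularization (van der Wal, 1978). Following quantal response equilibria in the temperature is a classical way to compute equilibria of known games (Turocy, 2005). For a single player, Foster et al. (2025) used regularization to learn under realizability alone. Van der Laan and Kallus (2026) used annealing to pass from local to global convergence without completeness. We build on both ideas.

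## 4 From Values to Policies

Two difficulties appear when only the policies are representable, and neither has a single-player counterpart.

First, Lemma 2(c) has an interaction term of size $R\,\mathrm{TV}^2$, where $R$ is of order $1/\epsilon$. Second, a soft best response to an inexact opponent has a *first-order* log-odds error, of size $R\,\mathrm{TV}$. That response need not lie near the policy class, and fitting it can amplify the error.

We therefore update the two players jointly. Fix the current pair $\pi_t$, a state $s$, and write $(p,q)=\pi_t(s)$ and $Q=Q^{\pi_t}_{\beta_{t+1}}(s)$. Let $\bar\varphi(a)$ list an orthonormal basis, in $L^2(p)$, of the span of the centered coordinates of $\varphi(s,\cdot)$. Define $\bar\psi(b)$ in $L^2(q)$ likewise.

Let $z_s(\theta)$ be the coordinates, in these two bases, of the centered logit changes from $\theta_t$ to $\theta$. Then
$$\|z_s(\theta)-z_s(\theta')\|_2=\|\theta-\theta'\|_{\Sigma_s},\qquad\Sigma_s=\mathrm{Cov}_p\,\varphi(s,\cdot)+\mathrm{Cov}_q\,\psi(s,\cdot).$$
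Linearizing (1) and projecting onto the two bases gives
$$\begin{pmatrix}I&-C\\C^\top&I\end{pmatrix}z=g,\qquad C=\mathbb E\big[Q\,\bar\varphi\bar\psi^\top\big],\qquad g=\begin{pmatrix}\mathbb E[\bar\varphi\,(Q-\ln p)]\\ \mathbb E[\bar\psi\,(-Q-\ln q)]\end{pmatrix},\tag{3}$$
where expectations are over $(a,b)\sim p\otimes q$.

The matrix in (3) is the identity plus a skew-symmetric matrix. Its inverse therefore has norm at most one, however large $C$ is. This controls the error on likely actions. A coarse best-response estimate controls the remaining actions, so we need no lower bound on the Fisher matrices $\Sigma_s$.

**Algorithm 1: Newton self-play.** Set $h=c/(dHR)$, $\eta=HRh^2$, $\alpha=h/\Gamma$ and $\theta_0=0$. Let $\mathcal C$ be a spanner of all comparisons. For $t=0,\dots,T-1$:

1. Choose at most $d^2$ states $\mathcal S_t$ whose matrices form a spanner of $\{\Sigma_s\}_{s\in\mathcal S}$.
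2. For each $s\in\mathcal S_t$, estimate $C$ and $g$ to entrywise accuracy $\eta/d$ from rollouts of $\pi_t$. Solve (3) to obtain $\hat z_s$.
3. For each $x=(s,a,a')\in\mathcal C$, let $\hat\ell(x)$ estimate $\mathbb E_{b\sim q}[Q(a,b)-Q(a',b)]$ to accuracy $Rh$. For the second player, use $-Q^\top$ and $p$.
4. Let $\theta_{t+1}$ minimize the convex function
$$\max\Big\{\max_{s\in\mathcal S_t}\frac{\|z_s(\theta)-\hat z_s\|_2}{\eta},\ \max_{x\in\mathcal C}\frac{|\langle\chi(x),\theta\rangle-\hat\ell(x)|}{Rh}\Big\}.$$

**Theorem 1.** Suppose Assumption 1 holds with $\epsilon_{\rm bias}\le h^2$. With probability $1-\delta$, the last iterate of Algorithm 1 has gap at most $\epsilon$. The algorithm uses $\mathrm{poly}(d,H,\ln A)\cdot\tilde O(\epsilon^{-1})$ iterations and $\mathrm{poly}(d,H,\ln A)\cdot\tilde O(\epsilon^{-5})$ samples.

**Comparison to prior work.** The system (3) is a natural-gradient version of competitive gradient descent (Schäfer and Anandkumar, 2019), and its analysis follows the Galerkin argument for coercive equations. Tran et al. (2026) also fit action differences on a coreset, under an assumption on every iterate. To our knowledge, Theorem 1 is the first polynomial guarantee for Markov games that requires only equilibrium policies to be representable.

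## 5 Tighter Tracking Analysis

Algorithm 1 draws about $\epsilon^{-4}$ new samples at each of about $\epsilon^{-1}$ temperatures. We now allow polynomial dependence on $A$, so that stage games can be estimated in full, and we reuse samples across temperatures.

The obstacle to reuse is that the informative states change whenever a rare action gains or loses probability. Two effects offset this. An action of probability $4^{-k}$ keeps that order of probability while $\ln(1+\beta)$ moves by about $2^{-k}$. It can also be tracked with $4^k$ times fewer samples than a likely action. The total cost over scales is therefore a geometric series.

Define the *weight* of a comparison $x=(s,a,a')$ by $w_\pi(x)=\sqrt{\min\{\mu(a|s),\mu(a'|s)\}}$, and likewise for the second player. In this section, $\eta$ is the largest power of $1/2$ below $1$ such that
$$d^2A^2\bar HR\,\eta\le c,\qquad\text{where }\bar H=\lceil H\ln(R/\eta)\rceil.\tag{4}$$
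Set $\alpha=\sqrt{\eta/H}/\Gamma$ and $L=\lceil\log_4R\rceil$. Level $k\in\{0,\dots,L\}$ has period
$$M_k=\max\big\{1,\lfloor c\,2^{-k}/(A\bar H\alpha\Gamma)\rfloor\big\}.$$
Its tolerance is $\tau_0=R\eta$ for $k=0$, and $\tau_k=4^k\eta$ for $k\ge1$.

**Algorithm 2: Multiscale self-play.** Let $X_0$ be the set of all comparisons, with a fixed spanner $\mathcal C_0$. Use the log-odds on $\mathcal C_0$ as the coordinates of $\theta$, and set $\theta_0=0$. For $t=0,\dots,T-1$:

1. *Refresh* each level $k$ for which $M_k$ divides $t$.
   - If $k\ge1$, set $X_k=\{x:w_{\pi_t}(x)\ge2^{-k}\}$ and choose a spanner $\mathcal C_k$ of it.
   - From each state in $\mathcal C_k$ and each action pair, collect $\tilde O(dR^24^{-k}\eta^{-2})$ rollouts of length $\bar H$. At every later step, each player follows $\pi_t$ with probability $1-1/\bar H$ and otherwise acts uniformly.
2. For each $k$ and each state in $\mathcal C_k$, estimate the matrix $Q^{\pi_t}_{\beta_{t+1}}(s)$ by importance sampling from the stored rollouts. Let $\hat\ell_k$ be the log-odds of the QRE of the estimate.
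3. Minimize $\max_k\max_{x\in\mathcal C_k}|\langle\chi(x),\theta\rangle-\hat\ell_k(x)|/\tau_k$, which is a linear program. Round the coordinates of the minimizer to multiples of $\eta/d$ to obtain $\theta_{t+1}$.

**Theorem 2.** Suppose Assumption 1 holds with $\epsilon_{\rm bias}\le\eta$. With probability $1-\delta$, the last iterate of Algorithm 2 has gap at most $\epsilon$. The algorithm uses $\mathrm{poly}(d,H,A)\cdot\tilde O(\epsilon^{-1/2})$ iterations and $\mathrm{poly}(d,H,A)\cdot\tilde O(\epsilon^{-4})$ samples.

For fixed $d,H,A$, the tolerated bias $\eta$ is of order $\epsilon/\ln(1/\epsilon)$.

## 6 Lower Bounds

The exponent $4$ comes from states that share a policy but have different stakes. In matching pennies with stakes $\epsilon$, a payoff change of $\epsilon^2$ moves the equilibrium by $\epsilon$. An error of that size is harmless there, but it costs $\epsilon$ at a state with constant stakes. We hide one such state among many low-stakes states, and arrange that their equilibria nearly agree at every temperature.

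**Theorem 3.** For each integer $m\ge1$ there are positive constants $A_m,C_m,c_m$, with $A_1=2$, such that the following holds. Let $0<\zeta\le c_m$ and $0<\epsilon\le c_m\zeta$. There is a family of games with common features, $\gamma=1/2$, $d=10$ and $A=A_m$ such that:

1. Assumption 1 holds, for all $\beta\ge0$, with $\epsilon_{\rm bias}=C_m\zeta^m\epsilon$.
2. Any algorithm that solves Problem 1 with probability $2/3$ on every game in the family needs at least $c_m\zeta^2\epsilon^{-4}$ samples.

Take $m=1$ and let $\zeta$ be a small multiple of $1/\ln(1/\epsilon)$. The family then satisfies the hypothesis of Theorem 2, so the minimax sample complexity under that hypothesis is $\tilde\Theta(\epsilon^{-4})$.

Requiring the bias to be a higher power of $\epsilon$ does not lower the exponent. For any $u\in(0,1)$, the choice $\zeta=\epsilon^u$ gives a lower bound of order $\epsilon^{-4+2u}$ with bias $O(\epsilon^{1+um})$, and $m$ is arbitrary.

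**Comparison to prior work.** Tabular games can be learned at rate $\epsilon^{-2}$ (Zhang et al., 2020), as can the games of Proposition 1. Theorem 3 shows that generalizing across states through policies is more expensive than generalizing through values. In its games, the marginal action values against some opponents are misspecified by a constant, so completeness fails.

Our algorithms query states chosen from the features. The next result shows that this access is needed.

**Proposition 2.** For each $n\ge2$ there is a family of games with $H=n$, $A=d=2$ and $\epsilon_{\rm bias}=0$ with the following property. Suppose an algorithm queries only the initial state and states it has already observed, and achieves gap below $1/8$ with probability $2/3$. Then it needs more than $2^n/20$ samples. This holds even if the gap is measured only at the initial state.

## 7 Conclusion

Self-play with annealing learns a Nash equilibrium whenever a log-linear class contains the regularized equilibria. For bounded action sets, the optimal rate is $\tilde\Theta(\epsilon^{-4})$. Two questions remain open. With polylogarithmic dependence on $A$, our results place the exponent only between $4$ and $5$. Also, the lower bound allows any polynomially small bias, but it does not cover exactly zero bias.

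# Supplementary Material

A rollout estimates $Q^\pi_\beta$ by its discounted regularized return, which is at most $R$ in absolute value. Truncating it after $\lceil H\ln(R/\eta)\rceil$ steps changes its mean by at most $\eta$.

## A Proofs for Section 3

### A.1 A helper lemma

**Lemma 3.** Let $p$ be a positive distribution on at most $A$ points, and let $p'\propto p\,e^Z$ with $\|Z\|_\infty\le2$.

(i) The quantities $\|\sqrt{p'}-\sqrt p\|_2^2$, $\mathrm{KL}(p'\|p)$, $\mathrm{KL}(p\|p')$, $\mathbb E_p(p'/p-1)^2$ and $\mathrm{Var}_pZ$ agree up to absolute constant factors.

(ii) $\|p'-p\|_1\lesssim\mathbb E_p|Z|$.

(iii) If $\mathbb E_pZ=0$, then $\mathbb E_p|p'/p-1-Z|\lesssim\mathrm{Var}_pZ$.

(iv) $\|\ln p\|_{L^2(p)}\le\ln A+\sqrt2$.

*Proof.* Let $Y=\ln(p'/p)\in[-4,4]$. The first four quantities in (i) equal $\mathbb E_pf(Y)$ for
$$f(y)=(e^{y/2}-1)^2,\qquad ye^y-e^y+1,\qquad e^y-1-y,\qquad(e^y-1)^2 .$$
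Each of these is within constant factors of $y^2$ on $[-4,4]$. With $\bar Z=Z-\mathbb E_pZ$, we have $Y=\bar Z-\ln\mathbb E_pe^{\bar Z}$ and $0\le\ln\mathbb E_pe^{\bar Z}\lesssim\mathrm{Var}_pZ$. This proves (i), and expanding $e^Y$ proves (iii).

Part (ii) follows from $|e^Y-1|\lesssim|Y|$ and $|\ln\mathbb E_pe^Z|\lesssim\mathbb E_p|Z|$. For (iv), note that $\Pr_p(-\ln p>\ln A+y)\le e^{-y}$ for all $y\ge0$. ∎

### A.2 Proof of Lemma 1

Let $(p^*,q^*)=\mathrm{QRE}(Q)$ and $X=(p-p^*)^\top Q(q-q^*)$. Let $S_p=\mathrm{KL}(p\|p^*)+\mathrm{KL}(p^*\|p)$, and define $S_q$ likewise. Subtracting the equations for the two pairs gives
$$S_p=X+\langle p^*-p,u\rangle,\qquad S_q=-X+\langle q^*-q,v\rangle.\tag{5}$$

Since $u\le0$, we have $\ln\mathbb E_pe^{yu}\le y\,\mathbb E_pu+y^2\eta^2/2$ for every $y>0$. The Donsker–Varadhan inequality, optimized over $y$, then gives
$$\langle p^*-p,u\rangle\le\eta\sqrt{2\,\mathrm{KL}(p^*\|p)}\le\eta\sqrt{2S_p}.$$
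The same holds for $q$. Adding the two equations in (5) yields $S_p+S_q\le4\eta^2$. This proves the first claim, because $\|\sqrt p-\sqrt{p^*}\|_2^2\le\mathrm{KL}(p\|p^*)$.

The first equation in (5) now gives $X\ge-3\eta^2$, and the second gives $X\le3\eta^2$. By (1),
$$J_Q(p,q^*)=\mathrm{val}(Q)-\mathrm{KL}(p\|p^*),\qquad J_Q(p^*,q)=\mathrm{val}(Q)+\mathrm{KL}(q\|q^*).$$
Hence every pair $(p,q)$ satisfies
$$J_Q(p,q)-\mathrm{val}(Q)=\mathrm{KL}(q\|q^*)-\mathrm{KL}(p\|p^*)+X.\tag{6}$$
The second claim follows. ∎

### A.3 Proof of Lemma 2

Subtracting the two Bellman equations shows that, for every $\pi$ and $\beta$,
$$\|V^\pi_\beta-V_\beta\|_\infty\le H\max_s\big|J_{Q_\beta(s)}(\pi(s))-\mathrm{val}(Q_\beta(s))\big|.\tag{7}$$

If $\beta\le1$, then $\beta'-\beta\le2\alpha$. If $\beta>1$, then $\beta'=(1+\alpha')\beta$ with $0\le\alpha'\le2\alpha$, and
$$V^\pi_{\beta'}=(1+\alpha')V^\pi_\beta+\alpha'K^\pi.\tag{8}$$
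Taking saddle values in (8) gives $\|Q_{\beta'}-(1+\alpha')Q_\beta\|_\infty\le\alpha'H\ln A$.

**(a)** Fix $s$ and let $(p,q)=\pi(s)$. Relative to $Q_{\beta'}(s)$, the residuals in Lemma 1 are
$$u=(Q_{\beta'}-\hat Q)q,\qquad v=-(Q_{\beta'}-\hat Q)^\top p .$$
If $\beta\le1$, both are bounded by $E+2\alpha H$.

If $\beta>1$, write $Q_{\beta'}-\hat Q=\alpha'\hat Q+\Delta$, where $\|\Delta\|_\infty\le3E+\alpha'H\ln A$. By (1), up to additive constants,
$$u=\alpha'\ln p+\Delta q,\qquad v=\alpha'\ln q-\Delta^\top p.$$

In both cases, shift the bounded terms so that they are nonpositive. By Lemma 3(iv), Lemma 1 then applies with $\eta\lesssim E+\alpha\Gamma$. Combining it with (7) proves (a).

**(b)** The first bound is (a) with $E=0$. For the second, (1) gives
$$\ell_\beta(s,a,a')=\big(Q_\beta(s,a,\cdot)-Q_\beta(s,a',\cdot)\big)\nu_\beta(s).\tag{9}$$
Between $\beta$ and $\beta'$ this changes by at most $2H(\beta'-\beta)+R\,\mathrm{TV}(\pi_\beta,\pi_{\beta'})\lesssim R\alpha\Gamma$. The second player is symmetric.

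**(c)** Write $D$ and $\mathrm{TV}$ for the distances between $\pi$ and $\pi_\beta$. By (6), (7) and Lemma 3(i),
$$\|V^\pi_\beta-V_\beta\|_\infty\lesssim H(D^2+R\,\mathrm{TV}^2).$$

At any state, let $p$ and $p^*$ be one player's distributions under $\pi$ and $\pi_\beta$. Then
$$\kappa(p)-\kappa(p^*)=\mathrm{KL}(p\|p^*)+\langle p-p^*,\ln p^*\rangle .$$
By Cauchy–Schwarz and Lemma 3, this is $O((1+\ln A)D)$ in absolute value. The simulation lemma therefore bounds both $\|U^\pi-U^{\pi_\beta}\|_\infty$ and $\|K^\pi-K^{\pi_\beta}\|_\infty$ by $O(H\Gamma D)$.

Now use (8) when $\beta>1$, and $V^\pi_{\beta'}=V^\pi_\beta+(\beta'-\beta)U^\pi$ when $\beta\le1$. Either way,
$$\|V^\pi_{\beta'}-V^{\pi_\beta}_{\beta'}\|_\infty\lesssim H(D^2+R\,\mathrm{TV}^2)+H\alpha\Gamma D.$$
By (a) with $E=0$, we also have $\|V^{\pi_\beta}_{\beta'}-V_{\beta'}\|_\infty\lesssim H\alpha^2\Gamma^2$. The inequality $\alpha\Gamma D\le\alpha^2\Gamma^2+D^2$ finishes the proof. ∎

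### A.4 Proof of Proposition 1

Let $E=c/(dH)$, $\alpha=E/\Gamma$ and $\hat Q_0=0$. At step $t$, let $\pi_t(s)=\mathrm{QRE}(\hat Q_t(s))$. Estimate $Q^{\pi_t}_{\beta_{t+1}}$ to accuracy $cE/d$ on a spanner of the features, and let $\hat Q_{t+1}$ be the linear interpolant.

Suppose $\|\hat Q_t-Q_{\beta_t}\|_\infty\le E$. By Lemma 2(a), the estimates are within $O(HE^2+cE/d)=O(cE/d)$ of $Q_{\beta_{t+1}}$. The bias is also at most $cE/d$. Interpolation thus has uniform error $O(cE)\le E$, which closes the induction.

At the end, each player's stage strategy guarantees $\mathrm{val}(Q_B(s))$ up to $2E$ against any opponent. Hence $\mathrm{gap}(\pi_T)\le(4HE+2H\ln A)/B\le\epsilon$. By Hoeffding's inequality, $\tilde O(d^6H^4\Gamma R^2)$ samples suffice. ∎

## B Proof of Theorem 1

We show by induction that
$$\max_x|\langle\chi(x),\theta_t\rangle-\ell_{\beta_t}(x)|\le\tfrac12,\qquad D(\pi_t,\pi_{\beta_t})\le h.\tag{10}$$
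Both errors vanish at $t=0$.

Assume (10), and let $\pi^*$, $Q^*$ and $\theta^*$ refer to the temperature $\beta_{t+1}$. Since $\alpha\Gamma=h$ and $Rh\le c$, Lemma 2(b) shows that $D(\pi_t,\pi^*)\lesssim h$ and that the log-odds of $\pi_t$ and $\pi^*$ differ by at most $1$. Let $Q$ be the mean of the truncated rollouts. Lemma 2(c) gives $\|Q-Q^*\|_\infty\lesssim\eta$.

**The target nearly solves (3).** Fix $s$. Let $(p,q)=\pi_t(s)$, $(p^*,q^*)=\pi^*(s)$ and $z^*=(z_1,z_2)=z_s(\theta^*)$. Let $Z_1$ and $Z_2$ be $\ln(p^*/p)$ and $\ln(q^*/q)$, centered under $p$ and $q$ respectively. By Assumption 1,
$$\|Z_1-\bar\varphi^\top z_1\|_\infty\le h^2,\qquad\|Z_2-\bar\psi^\top z_2\|_\infty\le h^2 .$$
Lemma 3(i) gives $\|z^*\|_2\lesssim h$, and Lemma 3(iii) gives $\|q^*-q\,(1+\bar\psi^\top z_2)\|_1\lesssim h^2$.

Substitute these into the equation $\ln p+Z_1=Q^*q^*+\text{const}$. Since $|Q|\le R$ and $Rh^2\le\eta$, we obtain, uniformly in $a$,
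$$\ln p(a)+\bar\varphi(a)^\top z_1=\mathbb E_{b\sim q}\big[Q(a,b)(1+\bar\psi(b)^\top z_2)\big]+\text{const}+O(\eta).$$

Multiply by $\bar\varphi(a)$ and average under $p$. The constant disappears, and by Bessel's inequality the error has Euclidean norm $O(\eta)$. The result is the first block of (3). The second block follows in the same way from $\ln q+Z_2=-Q^{*\top}p^*+\text{const}$. Thus $z^*$ satisfies (3) with residual $O(\eta)$.

**Estimation.** The terms of $g$ that involve $\ln p$ and $\ln q$ are known. Every other entry of $C$ and $g$ is the mean of a variable with second moment at most $R^2$, because the bases are orthonormal and $a,b$ are independent. The median of means therefore attains accuracy $\eta/d$ from $\tilde O(d^2R^2/\eta^2)$ rollouts.

So $z^*$ also has residual $O(\eta)$ in the estimated system. The matrix of that system is again the identity plus a skew-symmetric matrix, so $\|\hat z_s-z^*\|_2\lesssim\eta$.

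For $x\in\mathcal C$, equation (9) gives
$$|\hat\ell(x)-\langle\chi(x),\theta^*\rangle|\lesssim Rh+R\,\mathrm{TV}(\pi_t,\pi^*)+\eta+\epsilon_{\rm bias}\lesssim Rh .$$
Each of these estimates takes $\tilde O(h^{-2})$ rollouts.

**Fitting.** The objective in step 4 is $O(1)$ at $\theta^*$, and hence at $\theta_{t+1}$. The spanner property gives $\Sigma_s\preceq\sum_{s'\in\mathcal S_t}\Sigma_{s'}$ for every $s$. Therefore, for all $s$ and $x$,
$$\|\theta_{t+1}-\theta^*\|_{\Sigma_s}\lesssim d\eta=ch,\qquad|\langle\chi(x),\theta_{t+1}-\theta^*\rangle|\lesssim dRh\le c.$$
The second bound gives the first half of (10) at $t+1$.

The probabilities of $\pi_t$ and $\pi^*$ agree within a factor $e$, so variances under the two are comparable. Lemma 3(i) and the first bound then give $D(\pi_{t+1},\pi^*)\lesssim ch+h^2$. This is at most $h$ for small $c$, which closes the induction.

**Conclusion.** A union bound covers all the estimates. Since $H^2h\le c/B$, inequality (2) gives $\mathrm{gap}(\pi_T)\le\epsilon$. There are $T=\tilde O(dH\Gamma R)$ iterations and $\tilde O(d^9H^4\Gamma R^5)$ samples, where $R\lesssim H\Gamma/\epsilon$. ∎

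## C Proof of Theorem 2

Let $\rho=C_0d\eta$, where $C_0\ge1$ is an absolute constant fixed below. No hidden constant depends on $C_0$. We choose $c$ after $C_0$, small enough that $C_0^2c\le1$ and $C_0c$ is small. We show by induction that, for every comparison $x$,
$$|\langle\chi(x),\theta_t\rangle-\ell_{\beta_t}(x)|\le\rho\,\min\big\{R,\ w_{\pi_{\beta_t}}(x)^{-2}\big\}.\tag{11}$$
This is trivial at $t=0$. Assume that it holds up to time $t$.

**Evaluation error.** Fix a state and a player. Let $p^*$ be that player's distribution under $\pi_{\beta_t}$, and let $a^\circ$ be its most likely action. Let $Z(a)$ be the error in the log-odds of $a$ against $a^\circ$, with $Z(a^\circ)=0$. By (11) and (4),
$$|Z(a)|\le\rho\min\{R,1/p^*(a)\}\le1 .$$
Hence $\mathbb E_{p^*}|Z|\le A\rho$ and $\mathbb E_{p^*}Z^2\le AR\rho^2$. Lemma 3 gives
$$\mathrm{TV}(\pi_t,\pi_{\beta_t})\lesssim A\rho,\qquad D(\pi_t,\pi_{\beta_t})^2\lesssim AR\rho^2.\tag{12}$$
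By Lemma 2(c) and (4),
$$\|Q^{\pi_t}_{\beta_{t+1}}-Q_{\beta_{t+1}}\|_\infty\lesssim HA^2R\rho^2+\eta\le(C_0^2c+1)\eta\le2\eta.\tag{13}$$

**Stored rollouts remain usable.** Fix a level $k$, and let $t_0\le t$ be its latest refresh. By (12) and Lemma 2(b),
$$\mathrm{TV}(\pi_t,\pi_{t_0})\lesssim A\rho+(M_k-1)\alpha\Gamma\lesssim\frac{C_0c}{A\bar H}.$$
So every action probability has changed by at most $1/(A\bar H)$. It is therefore at most $(1-1/\bar H)^{-1}$ times its probability under the sampling policy. The importance weight of a rollout is at most $(1-1/\bar H)^{-2\bar H}\le16$.

By (11), the parameter $\theta_t$ lies in a fixed grid of $(O(dR/\eta))^d$ points. Condition on the history before the refresh. Apply Hoeffding's inequality, with a union bound over all temperatures in the schedule and all grid points whose action probabilities are within $1/(A\bar H)$ of those of $\pi_{t_0}$. With the stated sample size, all these estimates are accurate to $2^k\eta$ simultaneously. This covers $\theta_t$ even though it depends on the stored data. A further union bound covers all refreshes.

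Together with (13) and the truncation error, this shows that the level-$k$ matrices are within $O(2^k\eta)$ of $Q_{\beta_{t+1}}$.

**Weights remain accurate.** Write $w^*=w_{\pi_{\beta_{t+1}}}$. Weights are $1$-Lipschitz with respect to $D$, so
$$|w^*(x)-w_{\pi_{t_0}}(x)|\lesssim\sqrt{AR}\,\rho+M_k\alpha\Gamma\lesssim\frac{C_0c+\sqrt c}{\sqrt R}+c\,2^{-k}.$$
Since $2^k\le2\sqrt R$, for small $c$ we obtain
$$|w^*(x)-w_{\pi_{t_0}}(x)|\le2^{-k-1}.\tag{14}$$

**Accuracy on the spanners.** By Lemma 1, the stage equilibria computed at level $k$ are within $O(2^k\eta)$ of the true ones in the distance $D$.

Let $k\ge1$ and $x\in\mathcal C_k$. By (14), $w^*(x)\ge2^{-k-1}$. The square roots of the two probabilities in $x$ thus have relative error $O(4^k\eta)$. This is below $1/2$, because $4^k\eta\le4R\eta\le4c$. Hence $|\hat\ell_k(x)-\ell_{\beta_{t+1}}(x)|\lesssim\tau_k$. For $k=0$, the same bound with $\tau_0=R\eta$ follows from (9).

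**Fitting.** Since $\epsilon_{\rm bias}\le\eta$, the objective in step 3 is $O(1)$ at $\theta^*_{\beta_{t+1}}$, and hence at the minimizer. Rounding changes each log-odds by at most $\eta$. By the spanner property, the error of $\theta_{t+1}$ on $X_k$ is $O(d\tau_k)$. In particular, it is $O(dR\eta)$ everywhere.

Given $x$, let $k$ be the least integer with $\frac32\cdot2^{-k}\le w^*(x)$. Then $k\ge1$ and $4^k<9/w^*(x)^2$.

- If $k\le L$, then $x\in X_k$ by (14), and the error at $x$ is $O(d\eta/w^*(x)^2)$.
- If $k>L$, then $R\le4^k$, and the bound $O(dR\eta)$ gives the same conclusion.

Taking $C_0$ larger than the hidden constants proves (11) at $t+1$.

**Conclusion.** By (12) and (4), $H^2\,\mathrm{TV}(\pi_T,\pi_B)\lesssim C_0c/B$. So (2) gives $\mathrm{gap}(\pi_T)\le\epsilon$.

The number of iterations is $\tilde O(\Gamma\sqrt{H/\eta})$, where $1/\eta=\tilde O(d^2A^2HR)$. Level $k$ is refreshed $\tilde O(2^kAH\Gamma)$ times, and each refresh takes $\tilde O(d^2A^2HR^24^{-k}\eta^{-2})$ samples. Summing over $k$ gives $\tilde O(d^6A^7H^4\Gamma R^4)$. ∎

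## D Proofs of the Lower Bounds

### D.1 Proof of Theorem 3

In this proof, hidden constants may depend on $m$.

**Actions.** Both players' actions are the elements of a finite symmetric multiset of reals. We require its uniform distribution to have the first $2m+1$ moments of a standard Gaussian.

For $m=1$, take $\{-1,1\}$. In general, start from the Gauss–Hermite rule with $2m+1$ nodes. The Jacobian of these moments with respect to the nodes is a rescaled Vandermonde matrix, so it is invertible. By the implicit function theorem, we may make the weights rational and move the nodes so that the moments are preserved. Then repeat the nodes according to their weights, and add their negatives.

Let $M\ge1$ be the largest action. The log-moment-generating function $\Lambda$ of a uniform action satisfies $\Lambda'(y)=y+O(|y|^{2m+1})$ near zero.

**A solvable stage game.** For $\lambda>0$ and $\xi=\xi_1+i\xi_2\in\mathbb C$, let $G(\lambda,\xi)$ be the game with payoff
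$$\lambda ab+\xi_1a-\xi_2b .$$
At inverse temperature $\beta$, its QRE has logits $y_1a$ and $y_2b$, with mean actions $\bar a=\Lambda'(y_1)$ and $\bar b=\Lambda'(y_2)$. Put
$$Y=y_1+iy_2,\qquad Z=\bar a+i\bar b,\qquad F_\lambda=\frac{\beta}{1+i\beta\lambda},$$
and note that $|F_\lambda|\le1/\lambda$. Equation (1) reads $Y=\beta(\xi-i\lambda Z)$, or equivalently
$$Y=\xi F_\lambda-i\lambda F_\lambda\,(Z-Y),\qquad\text{where } Z-Y=O(|Y|^{2m+1}).$$

If $|\xi|/\lambda$ is small, the right side maps the disc of radius $|\xi|/\lambda$ around $\xi F_\lambda$ into itself. Brouwer's theorem and uniqueness of the QRE give, uniformly in $\beta$,
$$Y=\xi F_\lambda+O\big((|\xi|/\lambda)^{2m+1}\big),\tag{15}$$
and the same estimate holds for $Z$.

For $\beta>0$, let $v(\lambda,\xi)=\mathrm{val}(\beta G(\lambda,\xi))/\beta$. It vanishes at $\xi=0$. By the envelope theorem, its gradient in $(\xi_1,\xi_2)$ is $(\bar a,-\bar b)$. Integrating along the segment from $0$ to $\xi$ gives
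$$v(\lambda,\xi)=\tfrac12\mathrm{Re}(\xi^2F_\lambda)+O\big(|\xi|^{2m+2}/\lambda^{2m+1}\big).\tag{16}$$

**The games.** Set
$$\lambda_1=\frac1{8M^2},\qquad\tau=\frac{5\epsilon}{\lambda_1},\qquad\lambda=\frac\tau\zeta,\qquad\omega=-4M\tau\lambda(\lambda_1-\lambda).$$
For small $c_m$ we have $\tau\le\zeta$ and $\lambda\le\lambda_1/2$.

The states are $s_1,\dots,s_N$, four auxiliary states $g_0,\dots,g_3$, and an absorbing state with zero reward. A game is indexed by a sign $\sigma\in\{\pm1\}$ and an index $I\in[N]$.

- At $g_j$, the players play $G(\lambda,\xi^{(j)})$, where $(\xi^{(j)})^2=2i^j\omega$. The game then moves to the absorbing state.
- At $s_n$ with $n\ne I$, they play $G(\lambda,i\sigma\tau\lambda)$. The game then moves to the absorbing state.
- At $s_I$, they play $G(\lambda_1,i\sigma\tau\lambda)$. The next state is $g_0$ or $g_2$ with respective probabilities $(1\pm\sigma a/M)/4$, and $g_1$ or $g_3$ with respective probabilities $(1\pm\sigma b/M)/4$.

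Rewards at these states are Bernoulli, with mean $1/2$ plus the stated payoff. For small $c_m$, all these means lie in $[1/4,3/4]$.

The states $s_1,\dots,s_N$ share two feature coordinates, equal to $a$ for the first player and $b$ for the second. Each $g_j$ has two such coordinates of its own. Thus $d=10$.

**Realizability.** The case $\beta=0$ is trivial, so let $\beta>0$. The equilibrium at each $g_j$ is exactly log-linear. Since $|\xi^{(j)}|^2=O(\tau\lambda)=O(\zeta\lambda^2)$, equation (16) gives
$$v_j:=v(\lambda,\xi^{(j)})=\mathrm{Re}(i^j\omega F_\lambda)+O(\tau\zeta^m).$$

At $s_I$, the discounted continuation value divided by $\beta$ equals a constant plus
$$\frac{\sigma}{8M}\big[a(v_0-v_2)+b(v_1-v_3)\big].$$
So, up to a constant, $Q_\beta(s_I)/\beta$ is the game $G(\lambda_1,\xi_\beta)$, where
$$\xi_\beta=i\sigma\tau\lambda+\frac{\sigma\omega F_\lambda}{4M}+O(\tau\zeta^m)=i\sigma\tau\lambda\,\frac{1+i\beta\lambda_1}{1+i\beta\lambda}+O(\tau\zeta^m).\tag{17}$$

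In particular, $|\xi_\beta|=O(\tau)$ and $\xi_\beta F_{\lambda_1}=i\sigma\tau\lambda F_\lambda+O(\tau\zeta^m)$. By (15), the logit slopes at $s_I$ and at every other $s_n$ all equal $i\sigma\tau\lambda F_\lambda+O(\tau\zeta^m)$. This proves the first claim.

**A good policy reveals $\sigma$.** As $\beta\to\infty$, the matrix $Q_\beta/\beta$ converges to the unregularized minimax action values. By (17), the limit at $s_I$ is, up to a constant, a game $G(\lambda_1,\xi)$ with
$$\xi_1=O(\tau\zeta^m),\qquad\xi_2=\sigma\tau\lambda_1+O(\tau\zeta^m).$$

This game has value $\xi_1\xi_2/\lambda_1$. A strategy with mean action $\bar a$ guarantees only $\xi_1\bar a-M|\lambda_1\bar a-\xi_2|$. For small $c_m$, its loss is therefore at least $|\lambda_1\bar a-\xi_2|/2$. If $\sigma\bar a\le0$, this is at least $\tau\lambda_1/4>\epsilon$. Hence any solution of Problem 1 has $\sigma\bar a(s_I)>0$.

**The sign is hard to learn.** Suppose an algorithm takes at most $n_0=c_m\zeta^2\epsilon^{-4}$ samples, and let $N\ge10n_0$. Let $\mathbb P_\sigma$ be the law of its run in the game where $s_I$ behaves like every other $s_n$.

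The reward means under $\mathbb P_+$ and $\mathbb P_-$ differ by $O(\tau\lambda)=O(\epsilon^2/\zeta)$, and the transitions are identical. By the chain rule for KL divergence and Pinsker's inequality, their total variation distance is at most $1/10$ for small $c_m$.

Draw $\sigma$ and $I$ uniformly. The true run can be coupled with $\mathbb P_\sigma$ until $s_I$ is queried, which happens with probability at most $1/10$. The average success probability is thus at most
$$\frac12\Big(1+\frac1{10}\Big)+\frac1{10}<\frac23 .\qquad∎$$

### D.2 Proof of Proposition 2

Let $\gamma=1-1/n$. Starting at the root, the minimizing player walks down a binary tree with $2^{n-1}$ leaves and zero rewards. One unknown leaf leads to a state $s'$, and all other leaves lead to a state $s''$. At each of these two states, one of the maximizer's two actions earns reward $1$ and the other earns $0$. The game then ends. The rewarding action at $s'$ is chosen uniformly at random.

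The states $s'$ and $s''$ have the same value at every temperature, so both players' equilibrium policies are uniform in the tree. One feature for each of $s'$ and $s''$ therefore represents $\pi_\beta$ exactly.

Choose the special leaf uniformly. An algorithm with at most $2^n/20$ samples observes $s'$ with probability at most $1/10$. If it does not, its output is independent of the rewarding action at $s'$. So with probability at least $0.45$, it plays that action with probability at most $1/2$. The minimizer can then walk to $s'$, and the gap at the root is at least $\gamma^n/2\ge1/8$. ∎
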